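# On a Short Proof of the Global Convergence Rate of Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Mei et al. (2020) that exact softmax policy gradient converges at rate $O(1/t)$ in finite discounted MDPs. First, we prove the theorem, including the positivity of its constant, from the Bellman equation and the mean value theorem. The proof uses no smoothness estimate, no invariant region and no earlier convergence theorem. It covers every constant step size, allows ties between optimal actions, and improves the original bound. Second, the same approach gives the linear rate under entropy regularization. Finally, because the central lemma is quantitative, the constant in the $O(1/t)$ rate can be bounded explicitly.

## 1 Introduction

Gradient ascent on the logits of a softmax policy is the basic *policy gradient* method (Sutton et al., 2000). Its objective is not concave, yet with exact gradients it finds an optimal policy in the tabular setting. The main theorem of Mei et al. (2020, Theorem 4 with Lemma 9) gives the rate. With step size $\eta=(1-\gamma)^3/8$ and a deterministic optimal policy $\pi^*$ that plays $a^*(s)$ in state $s$,

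$$
V^*(\rho)-V^{\pi_t}(\rho)\le \frac{16S}{c_{\pi^*}^2(1-\gamma)^6\,t}\left\|\frac{d_\mu^{\pi^*}}{\mu}\right\|_\infty^2\left\|\frac1\mu\right\|_\infty,
\qquad c_{\pi^*}:=\inf_{s,t}\pi_t(a^*(s)|s). \tag{$\star$}
$$

Moreover, $c_{\pi^*}>0$ when optimal actions are unique.

Positivity is the hard part. The original proof begins with the asymptotic convergence theorem of Agarwal et al. (2021, Theorem 5.1). That theorem takes a long chain of lemmas, which classify actions by their limiting advantage and then compare diverging logits. Mei et al. add an analysis of invariant regions, a Hessian bound and a non-uniform Łojasiewicz inequality. The simplest complete treatment we know is that of Liu et al. (2024). They replace smoothness by a direct calculation at each state and allow any constant step size, but their proof of asymptotic convergence still follows Agarwal et al.

Shorter arguments exist for bandits, using the variables $e^{-\theta(a)}$. Lattimore (2026) uses these variables to bound the logits of stochastic policy gradient from below, and Barzdukas et al. (2026, Appendix A) use them to analyze the gradient flow. Closest to this paper, Bengio et al. (2026, Appendix A) prove asymptotic convergence of the one-state gradient flow from the positivity of $e^{-\theta(a^*)}$. The change of variables, and this use of it, belong to those works. We show that a version of the idea can replace the whole asymptotic analysis for the discrete algorithm in general MDPs.

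*First*, we prove a strengthening of $(\star)$, with positivity, in four short steps. The central step bounds how long any action can keep a positive advantage.

*Second*, we give a short proof of the linear rate under entropy regularization (Mei et al., 2020, Theorem 6), with an explicit exponent.

*Third*, we iterate the central step to bound the constant in the $O(1/t)$ rate. The resulting iteration bound has the doubly exponential shape of the lower bound of Li et al. (2023).

Section 2 fixes notation, and Sections 3–5 treat these results in order. The complete proof of the main theorem is in Appendix A.1 and does not depend on Sections 4 and 5.

## 2 Notations and Settings

We consider an MDP with $S$ states, $K\ge2$ actions, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in[0,1)$. A policy $\pi$ has state transition matrix $P^\pi$ and value $V^\pi(s)\in[0,1/(1-\gamma)]$. Put

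$$
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\pi(s'),\qquad A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).
$$

Then $|A^\pi|\le1/(1-\gamma)$ and $\sum_a\pi(a|s)A^\pi(s,a)=0$. For a state distribution $\mu$, viewed as a row vector, let $V^\pi(\mu)=\mu V^\pi$ and $d_\mu^\pi=(1-\gamma)\mu\sum_{j\ge0}(\gamma P^\pi)^j$. The optimal values are $V^*$ and $Q^*$. An action $a$ is *optimal at $s$* if $Q^*(s,a)=V^*(s)$, and every state has one. An unmarked $\|\cdot\|$ is the maximum norm.

**Softmax transform.** Logits $\theta$ define the policy $\pi_\theta(a|s)=e^{\theta(s,a)}/\sum_b e^{\theta(s,b)}$.

**Bellman identities.** For policies $\pi,\pi'$, let $G(s)=\sum_a\pi'(a|s)A^\pi(s,a)$. Subtracting $V^\pi$ from the Bellman equation of $\pi'$ gives the performance difference identity (Kakade and Langford, 2002):

$$
V^{\pi'}-V^\pi=G+\gamma P^{\pi'}(V^{\pi'}-V^\pi)=\sum_{j\ge0}(\gamma P^{\pi'})^jG. \tag{1}
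$$

If $\delta=V^*-V^\pi$ and $a$ is optimal at $s$, then

$$
A^\pi(s,a)=\delta(s)-\gamma\sum_{s'}\mathcal P(s'|s,a)\delta(s')\ \ge\ \delta(s)-\gamma\|\delta\|. \tag{2}
$$

As in the original theorem, the following is assumed throughout.

**Assumption 1.** $\mu_{\min}:=\min_s\mu(s)>0$.

## 3 Policy Gradient

### 3.1 Vanilla Softmax Policy Gradient

Fix any $\eta>0$ and any $\theta_1$, and let $\theta_{t+1}=\theta_t+\eta\nabla_\theta V^{\pi_\theta}(\mu)|_{\theta=\theta_t}$. We write $\pi_t,V_t,A_t$ for the quantities belonging to $\theta_t$, and $\delta_t=V^*-V_t$.

By (1), $V^{\pi'}(\mu)-V^\pi(\mu)=d_\mu^{\pi'}G/(1-\gamma)$. Differentiating in the logits of $\pi'$ at $\pi'=\pi$, where $G$ vanishes, gives the familiar form of the update:

$$
x_t(s,a):=\theta_{t+1}(s,a)-\theta_t(s,a)=\eta_t(s)\,\pi_t(a|s)A_t(s,a),
\qquad \eta_t(s):=\frac{\eta\, d_\mu^{\pi_t}(s)}{1-\gamma}. \tag{3}
$$

The increments at a state sum to zero. Shifting all logits of a state by a constant affects neither the policies nor the increments, so we take $\theta_1$ to be centered. Then, for all $t,s,a$,

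$$
\sum_b\theta_t(s,b)=0,\qquad \eta\mu_{\min}\le\eta_t(s)\le\frac{\eta}{1-\gamma},\qquad |x_t(s,a)|\le B:=\frac{\eta}{(1-\gamma)^2}. \tag{4}
$$

### 3.2 Convergence Rates

#### 3.2.1 The Idea in the Bandit Case

For motivation only, consider the one-state flow $\dot\theta(a)=\pi_\theta(a)A(a)$, as in Bengio et al. (2026). With $Z=\sum_a e^{\theta(a)}$,

$$
\frac{d}{dt}e^{-\theta(a)}=-\frac{A(a)}{Z}.
$$

Suppose the advantage of the best action stays above some $\alpha>0$. Since $e^{-\theta(a^*)}$ remains positive, $\int dt/Z$ is finite. Every $e^{-\theta(a)}$ is then bounded, so the logits are bounded below. They sum to zero, so they are also bounded above. Hence $Z$ is bounded, which contradicts $\int dt/Z<\infty$.

In an MDP, the rewards are replaced by moving action values, and an optimal action may have negative advantage for a long time. Two observations carry the argument over. It applies to *any* action on *any* time window where that action has advantage at least $\alpha$. Also, a discrete step changes the identity above only by a bounded positive factor, so no error terms accumulate.

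#### 3.2.2 General MDPs

The first lemma says that the value improves at every state. Monotonicity is due to Agarwal et al. (2021), and the direct approach is due to Liu et al. (2024). Mei and Osband (2026) use a similar calculation for a gated update.

**Lemma 1 (Improvement).** *For all $t$ and $s$,*

$$
V_{t+1}(s)-V_t(s)\ge e^{-2B}\eta\mu_{\min}\sum_a\big(\pi_t(a|s)A_t(s,a)\big)^2 .
$$

The second lemma replaces the earlier asymptotic analysis.

**Lemma 2 (A positive advantage cannot last).** *Suppose $A_t(s,b)\ge\alpha>0$ for $T\le t<T+n$. Then*

$$
n\le\frac{KM^K}{\eta\mu_{\min}},\qquad\text{where}\quad M:=\Big(1+\frac{e^{2B}}{(1-\gamma)\alpha}\Big)\max_a e^{-\theta_T(s,a)} .
$$

Together, the two lemmas force $V_t\to V^*$. The logits of non-optimal actions therefore eventually decrease, which is enough for positivity.

**Lemma 3 (Positivity).** $\displaystyle c:=\inf_{s,\,t\ge1}\ \max_{a\text{ optimal at }s}\pi_t(a|s)>0$.

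Inserting (2) into Lemma 1 now gives a scalar recursion for $\|\delta_t\|$, and with it the main theorem.

**Theorem 1.** *For every $\eta>0$ and every $\theta_1$, we have $c>0$ and, for all $t\ge1$,*

$$
\|V^*-V_t\|\le\frac{e^{2B}}{\eta\,\mu_{\min}\,c^2(1-\gamma)^2\,t}.
$$

*In particular, for $\eta=(1-\gamma)^3/8$ and every state distribution $\rho$,*

$$
V^*(\rho)-V_t(\rho)\le\frac{11}{c^2(1-\gamma)^5\,t}\left\|\frac1\mu\right\|_\infty .
$$

**Remark 1.** We have $c\ge c_{\pi^*}$ and $\|d_\mu^{\pi^*}/\mu\|_\infty\ge1$. Theorem 1 therefore implies $(\star)$, and improves it by a factor of at least $S\|d_\mu^{\pi^*}/\mu\|_\infty^2/(1-\gamma)$. When optimal actions are unique, as the original proof of positivity assumes, $c_{\pi^*}=c>0$.

**Remark 2.** With ties, $c_{\pi^*}$ can be zero, so the maximum in Lemma 3 is needed. Take one state, $\gamma=0$, $r=(1,1,0)$ and $\theta_1(1)>\theta_1(2)$. The first two logits increase, and their gap $g_t$ satisfies

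$$
g_{t+1}-g_t=(1-e^{-g_t})x_t(1)\ge(1-e^{-g_1})x_t(1).
$$

Since $\pi_t(3)=\delta_t\to0$ and the logits sum to zero, $\theta_t(1)\to\infty$. Hence $g_t\to\infty$, and the optimal action $2$ has $\pi_t(2)\to0$.

## 4 Entropy Regularized Policy Gradient

### 4.1 The Regularized Objective

For $\tau>0$, let $\tilde V^\pi$ be the value of $\pi$ under the rewards $r(s,a)-\tau\log\pi(a|s)$. Put

$$
\tilde Q^\pi=r+\gamma\mathcal P\tilde V^\pi,\qquad \tilde A^\pi=\tilde Q^\pi-\tau\log\pi-\tilde V^\pi,\qquad L=\frac{1+\tau\log K}{1-\gamma}.
$$

Both $\tilde V^\pi$ and $\tilde Q^\pi$ take values in $[0,L]$. A single policy $\pi_\tau^*$ maximizes $\tilde V^\pi(s)$ at all states (Nachum et al., 2017). In this section, $\theta_t$ follows gradient ascent on $\tilde V^{\pi_\theta}(\mu)$ from a centered $\theta_1$.

### 4.2 Convergence Rates

A sufficiently negative logit now has nonnegative advantage and cannot fall further. Since the logits sum to zero, they all stay bounded, and no limiting argument is needed.

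**Theorem 2.** *Let $0<\eta\le(1-\gamma)^3/(8+\tau(4+8\log K))$. Put $R=\max\{\|\theta_1\|,\,L/\tau+1/8\}$ and $\tilde c=e^{-KR}/K$. Then $\pi_t(a|s)\ge\tilde c$ for all $t,s,a$, and*

$$
\|\tilde V^{\pi_\tau^*}-\tilde V^{\pi_t}\|\le L\,e^{-C(t-1)},\qquad C=(1-\gamma)\,\tau\eta\,\mu_{\min}\,\tilde c^{\,2}.
$$

This implies Theorem 6 of Mei et al. (2020), whose prefactor is $L\|1/\mu\|_\infty/(1-\gamma)$.

## 5 How Small Can the Constant Be?

We return to the unregularized method. The constant $c$ is defined through the whole trajectory, but Lemma 2 lets us bound it in terms of the problem data. The lemma shows that between time $T$ and a time of order $T^K$, the error contracts as it would in one approximate step of value iteration.

**Theorem 3 (Explicit constants).** *Let $D=e^{\|\theta_1\|}+Be^B$. For $\varepsilon\in(0,1]$, let $T(\varepsilon)=\Lambda^{K^m}$, where*

$$
\Lambda=1+\left\lceil\frac{K}{\eta\mu_{\min}}\Big(\frac{3e^{2B}D}{(1-\gamma)^2\varepsilon}\Big)^K\right\rceil,\qquad
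m=\left\lceil\frac1{1-\gamma}\log\frac{2}{(1-\gamma)\varepsilon}\right\rceil .
$$

*Then $\|V^*-V_t\|\le\varepsilon$ for all $t\ge T(\varepsilon)$. If $\Delta\in(0,1]$ and every non-optimal action has $Q^*(s,a)\le V^*(s)-\Delta$, then*

$$
c\ge K^{-1}\big(D\,T(\Delta)\big)^{-K(K-1)} .
$$

**Remark 3.** Write $H=1/(1-\gamma)$ and suppose $H\ge2$. Take $\mu$ uniform, $\theta_1=0$ and $\eta=(1-\gamma)^3/8$, with $K$ and $\varepsilon$ fixed. Then $T(\varepsilon)\le(SH)^{2^{O(H\log H)}}$. Li et al. (2023) construct MDPs on which the method needs $\eta^{-1}S^{2^{\Omega(H)}}$ iterations, so a double exponential in the horizon cannot be avoided.

## 6 Conclusions and Future Work

The $O(1/t)$ rate rests on three properties of the update. Values increase at every state, the logits of each state keep their sum, and $e^{-\theta(s,a)}$ moves in proportion to the advantage. We have not revisited the $\Omega(1/t)$ lower bounds of Mei et al. (2020). It would be interesting to remove the factor $\log H$ in Remark 3, and to find a version of Lemma 2 for sampled gradients.

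## A Proofs

### A.1 Proofs for Section 3: the main theorem

By the mean value theorem, if $|x|\le B$, then each of $e^x-1$ and $1-e^{-x}$ equals $x$ times a factor in $[e^{-B},e^B]$.

**Proof of Lemma 1.** Fix $s$ and omit it from the notation. We have $\pi_{t+1}(a)\propto\pi_t(a)e^{x_t(a)}$ and $\sum_a\pi_t(a)A_t(a)=0$. Therefore

$$
G(s)=\sum_a\pi_{t+1}(a)A_t(a)=\frac{\sum_a\pi_t(a)A_t(a)\,(e^{x_t(a)}-1)}{\sum_a\pi_t(a)e^{x_t(a)}}
\ \ge\ e^{-2B}\eta_t(s)\sum_a\big(\pi_t(a)A_t(a)\big)^2. \tag{5}
$$

Indeed, by (3), each term of the numerator is at least $e^{-B}\eta_t(s)(\pi_t(a)A_t(a))^2$, and the denominator is at most $e^B$. Thus $G\ge0$ at every state, and (1) gives $V_{t+1}-V_t\ge G$. Finally, $\eta_t(s)\ge\eta\mu_{\min}$. ∎

**Proof of Lemma 2.** Let $u_t(a)=e^{-\theta_t(s,a)}$ and $w_t=\eta_t(s)/\sum_a e^{\theta_t(s,a)}$. By (3), $u_t(a)x_t(s,a)=w_tA_t(s,a)$. Hence

$$
u_t(a)-u_{t+1}(a)=u_t(a)\big(1-e^{-x_t(s,a)}\big)=\phi_t(a)\,w_tA_t(s,a),\qquad \phi_t(a)\in[e^{-B},e^B]. \tag{6}
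$$

Summing (6) over the window with $a=b$, and using $u_{T+n}(b)>0$, gives

$$
W:=\sum_{t=T}^{T+n-1}w_t\le \frac{e^Bu_T(b)}{\alpha}\le M .
$$

Summing (6) for an arbitrary $a$ then gives, throughout the window,

$$
u_t(a)\le u_T(a)+\frac{e^BW}{1-\gamma}\le u_T(a)+\frac{e^{2B}u_T(b)}{(1-\gamma)\alpha}\le M.
$$

The logits sum to zero, so $e^{\theta_t(s,a)}=\prod_{a'\ne a}u_t(a')\le M^{K-1}$. Each of the $n$ terms of $W$ is therefore at least $\eta\mu_{\min}/(KM^{K-1})$. Comparing with $W\le M$ proves the claim. ∎

**Proof of Lemma 3.** By Lemma 1, $\delta_t$ decreases to a limit $\delta_\infty\ge0$. Thus $V_t$ converges, and so does $A_t$. By Lemma 2, no entry of $\lim A_t$ is positive. Passing to the limit in (2) gives $\delta_\infty(s)\le\gamma\|\delta_\infty\|$ for all $s$, so $\delta_\infty=0$.

If $a$ is not optimal at $s$, it follows that $A_t(s,a)\to Q^*(s,a)-V^*(s)<0$. By (3), $\theta_t(s,a)$ eventually decreases. Hence some $R\ge0$ is an upper bound for all logits of non-optimal actions at all times.

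Now fix $s$ and $t$. If an optimal action has the largest logit, its probability is at least $1/K$. Otherwise, all logits at $s$ are at most $R$. Since they sum to zero, all are then at least $-(K-1)R$, and every action has probability at least $e^{-KR}/K$. Combining the two cases,

$$
c\ge e^{-KR}/K>0. \tag{7}
$$

∎

**Proof of Theorem 1.** Let $\kappa=e^{-2B}\eta\mu_{\min}c^2$ and $y_t=\|\delta_t\|$. Note that $0<2\kappa\le2Be^{-2B}\le1$ and $(1-\gamma)y_t\le1$. In Lemma 1, keep only the term of the most probable optimal action at $s$. By (2),

$$
\delta_{t+1}(s)\le f(\delta_t(s)),\qquad f(z):=z-\kappa\,\big(\max\{z-\gamma y_t,\,0\}\big)^2 .
$$

On $[0,y_t]$ we have $f'\ge1-2\kappa(1-\gamma)y_t\ge0$. Hence

$$
y_{t+1}\le f(y_t)=y_t-\kappa(1-\gamma)^2y_t^2 .
$$

Once $y_t=0$ there is nothing to prove. While $y_{t+1}>0$, dividing by $y_ty_{t+1}$ and using $y_{t+1}\le y_t$ gives $1/y_{t+1}\ge1/y_t+\kappa(1-\gamma)^2$. Also $1/y_1\ge1-\gamma\ge\kappa(1-\gamma)^2$. Thus $1/y_t\ge\kappa(1-\gamma)^2t$, which is the first bound. For $\eta=(1-\gamma)^3/8$ we have $B\le1/8$, and $8e^{1/4}<11$ gives the second. ∎

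### A.2 Proofs for Section 4: entropy regularization

**Proof of Theorem 2.** The regularized Bellman equation gives $\sum_a\pi(a|s)\tilde A^\pi(s,a)=0$. It also gives (1) for $\tilde V$, with

$$
G(s)=\sum_a\pi'(a|s)\tilde A^\pi(s,a)-\tau\,\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).
$$

The KL term has zero derivative at $\pi'=\pi$. So (3) holds with $\tilde A_t$ in place of $A_t$, and the logits remain centered. The step size condition gives $\eta_t(s)\le1/(8L+4\tau)$, while $|\pi_t\tilde A_t|\le L+\tau/e$. Hence $|x_t|\le1/8$ and $\tau\eta_t(s)\le1/4$.

*Bounded logits.* Centering gives $\sum_be^{\theta_t(s,b)}\ge1$, so $\log\pi_t\le\theta_t$. If $\theta_t(s,a)\le-L/\tau$, then $\tilde A_t(s,a)\ge0+L-L=0$, and this logit does not decrease. Otherwise, it remains above $-L/\tau-1/8$ after the step. By induction $\theta_t\ge-R$. Centering then gives $\theta_t\le(K-1)R$, so $\pi_t\ge\tilde c$.

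*Improvement.* As in the proof of the KL–logit inequality of Mei et al. (2020), we combine Hölder's inequality with Pinsker's inequality $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$. For distributions $p,q$ and any vector $v$, this gives

$$
\langle p-q,v\rangle-\mathrm{KL}(p\|q)\le\tfrac12\|v\|^2. \tag{8}
$$

Fix $s$, and regard $\pi_t$, $x_t$ and $\tilde A_t$ as vectors indexed by actions. By (8),

$$
\mathrm{KL}(\pi_{t+1}\|\pi_t)=\langle\pi_t-\pi_{t+1},-x_t\rangle-\mathrm{KL}(\pi_t\|\pi_{t+1})\le\tfrac12\|x_t\|^2.
$$

Combine this with the calculation (5), using $1/8$ in place of $B$. For $\pi=\pi_t$ and $\pi'=\pi_{t+1}$, we obtain

$$
G(s)\ge\Big(e^{-1/4}-\frac18\Big)\eta_t(s)\sum_a\big(\pi_t(a)\tilde A_t(a)\big)^2\ge\frac12\eta\mu_{\min}\tilde c^{\,2}\|\tilde A_t(s,\cdot)\|^2 .
$$

By (1), the right side is also a lower bound on $\tilde V^{\pi_{t+1}}(s)-\tilde V^{\pi_t}(s)$.

*Contraction.* Let $\tilde\delta_t=\tilde V^{\pi_\tau^*}-\tilde V^{\pi_t}\ge0$. Apply (1) with $\pi'=\pi_\tau^*$, and (8) with $v=\tilde A_t(s,\cdot)/\tau$, to get

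$$
\tilde\delta_t(s)-\gamma\|\tilde\delta_t\|\le\frac{\|\tilde A_t(s,\cdot)\|^2}{2\tau}.
$$

With $\lambda=\tau\eta\mu_{\min}\tilde c^{\,2}\le1/4$, the last two displays give $\tilde\delta_{t+1}(s)\le(1-\lambda)\tilde\delta_t(s)+\lambda\gamma\|\tilde\delta_t\|$. Thus $\|\tilde\delta_{t+1}\|\le(1-C)\|\tilde\delta_t\|$. Since $\|\tilde\delta_1\|\le L$, the theorem follows. ∎

### A.3 Proofs for Section 5: explicit constants

**Proof of Theorem 3.** Centering gives $w_t\le\eta_t(s)$ in (6). So $e^{-\theta_t(s,a)}$ grows by at most $Be^B$ per step (compare Lattimore, 2026, Lemma 3). Hence $e^{-\theta_t(s,a)}\le Dt$ for all $t,s,a$.

Let $\alpha=(1-\gamma)\varepsilon/2$. Fix a time $T$, a state $s$ and an action $b$ optimal at $s$. In Lemma 2 we have $M\le3e^{2B}DT/((1-\gamma)^2\varepsilon)$, so $n\le(\Lambda-1)T^K$. Therefore $A_t(s,b)<\alpha$ for some $t\in[T,\Lambda T^K]$. At that time, (2) gives $\delta_t(s)\le\gamma\|\delta_t\|+\alpha$. Since $\delta_t$ is nonincreasing at every state and $s$ was arbitrary,

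$$
\|\delta_{\Lambda T^K}\|\le\gamma\|\delta_T\|+\alpha .
$$

Apply this $m$ times, starting from $T=1$. The time reached is $\Lambda^{1+K+\dots+K^{m-1}}\le T(\varepsilon)$. From then on, the error is at most $\gamma^m/(1-\gamma)+\varepsilon/2\le\varepsilon$.

For $t\ge T(\Delta)$, every non-optimal action has $A_t(s,a)\le Q^*(s,a)-V^*(s)+\|\delta_t\|\le0$, so its logit no longer increases. For $t\le T(\Delta)$, centering gives $\theta_t(s,a)\le(K-1)\log(Dt)$. We may therefore take $R=(K-1)\log(D\,T(\Delta))$ in (7), which gives the bound on $c$. ∎
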